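# Exact Optimal Replication in Edge Computing Systems with Shifted Exponential, Pareto, and Related Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge system can speed up a job by running copies of it on several workers, but it then has room for fewer jobs and sends more of them to the cloud. Peng and Soljanin modeled this trade-off as a blocking system with Poisson arrivals, in which $N$ workers are split into equal groups. They gave sufficient conditions for no replication, or full replication, to minimize the average system time. We give a necessary and sufficient condition for every replication factor that divides $N$, as an explicit interval of cloud times. The result holds for all $N$ and all arrival rates. It assumes that the logarithm of the expected job-computing time is strictly decreasing and convex in the logarithm of the replication factor. This is true for shifted exponential, Weibull, lognormal, and finite-mean Pareto service times. The proof rests on a joint concavity theorem for the Erlang loss formula. Under the same assumptions, we show that the smallest optimal factor is first nonincreasing and then nondecreasing in the arrival rate.

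**Index Terms:** Edge computing, replication, blocking system, Erlang loss formula, log-concavity.

## I. Introduction

Applications with strict latency requirements use edge servers to avoid the long round trip to the cloud. An edge site has few workers, and their speed fluctuates. Running a job on several workers and keeping the first result protects against slow workers. It also ties up workers that later jobs could have used, and those jobs must then go to the cloud. The operator therefore has to decide how many copies to run.

Peng and Soljanin [1] formulated this question for $N$ workers divided into groups of size $m$, the replication factor. Their objective, the average system time, averages the latency over both the jobs served at the edge and those sent to the cloud. For shifted exponential service times, [1, Theorem 2] gives one sufficient condition for $m=1$ to be optimal and another for $m=N$. A companion lemma treats Pareto service times. These results never identify an intermediate factor as optimal, although the experiments in [1] show that it often is. The general problem is left unsolved there, and the proposed algorithm falls back on trying every factor.

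Redundancy has been studied in several neighboring models. For example, [2], [3] analyze how the level of redundancy affects the completion time of a single distributed job, and [4] studies scheduling with replication when jobs can wait. For loss systems, [5] gives asymptotically optimal allocations of servers to parallelizable jobs as the system grows, and [6] chooses the number and speed of servers to maximize profit under a budget. Our concern is the exact optimum for the model of [1] at every system size.

The closest mathematical results are convexity properties of the Erlang loss probability $B(c,a)$, with $c$ servers and offered load $a$. It is convex in $c$ for fixed $a$ [7], [8]. For fixed $c$, the throughput is jointly concave in the arrival and service rates [9]. When $a/c$ is fixed, $B$ is decreasing [10] and convex [11] in $c$. The last result, due to Harel, already yields unimodality in our problem for exponential service times. For shifted exponential and Pareto service times, a change of $m$ alters $c$, $a$, and $a/c$ together, so we need a result that covers all directions in the $(c,a)$ plane.

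We make four contributions.

1. We prove that $\ln(1-B(c,a))$ is strictly concave in $(\ln c,\ln a)$ for all real $c,a>0$ (Theorem 1). To our knowledge, this property is new.

2. We determine the optimal replication factor among the divisors of $N$, for every arrival rate and every cloud time at which the edge is useful (Theorem 2). This replaces the two sufficient conditions of [1, Theorem 2] by a necessary and sufficient condition for each factor. The service time must satisfy Assumption A below, which covers both distributions of [1] and the Weibull case that [1] proposes for future work. An example shows that the assumption cannot be dropped.

3. In the same setting, we prove that the smallest optimal factor is first nonincreasing and then nondecreasing in the arrival rate, and that both phases can occur (Theorem 3).

4. We treat factors that do not divide $N$ and so leave some workers idle. Under Assumption A, we locate the optimum between two neighboring divisors of $N$ (Lemma 2). For a fixed arrival rate, with Pareto service times or a positive shift, we show that the optimal number of groups is asymptotic to $\ln N/\ln\ln N$ (Theorem 4).

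Sections II and III present the model and the formulas. Section IV studies the job-blocking probability, and Section V minimizes the average system time. Section VI varies the arrival rate and the number of workers. Section VII gives a numerical example, and Section VIII concludes.

## II. System Model

### A. System Architecture

We use the model of [1]. A controller divides $N$ workers into $c=N/m$ fixed groups of $m$ workers. An arriving job is copied to every worker of a free group. When the first copy finishes, the others are canceled and the group becomes free. There is no waiting room, so a job that finds no free group goes to the cloud.

### B. Performance Metrics

Write $t(m)=\mathbb E[T_{\rm job}]$ for the expected job-computing time, $P_b(m)$ for the job-blocking probability, and $\tau=\mathbb E[T_{\rm cl}]$ for the expected cloud time. The average system time is
$$
T(m)=(1-P_b(m))\,t(m)+P_b(m)\,\tau .
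$$
Let $A(m)=1-P_b(m)$. Minimizing $T$ is the same as maximizing the average time saved by the edge,
$$
G(m)=\tau-T(m)=A(m)\,(\tau-t(m)). \tag{1}
$$

### C. Job Arrival and Service Time

Jobs arrive in a Poisson process of rate $\lambda>0$. The service times of all copies are independent and identically distributed, with finite mean. Represent a service time as $Q(Z)$, where $Q$ is nondecreasing and $Z$ is exponential with mean one. The minimum of $m$ copies is distributed as $Q(Z/m)$, so
$$
t(m)=\int_0^\infty Q(s/m)\,e^{-s}\,ds. \tag{2}
$$
We use (2) for all real $m\ge1$. A positive function $h$ is *geometrically convex* if $\ln h(e^x)$ is convex in $x$.

**Assumption A.** The function $t$ is strictly decreasing and geometrically convex on $[1,N]$.

**Lemma 1.** *Assumption A holds if $Q$ is strictly increasing and geometrically convex. In particular, it holds for shifted exponential, Pareto (with tail index $\alpha>1$), Weibull, shifted Weibull, and lognormal service times.*

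*Proof.* By Hölder's inequality, sums and mixtures of log-convex functions are log-convex. The first claim therefore follows from (2). For the shifted exponential, Pareto, and (shifted) Weibull distributions, $Q(s)$ is
$$
\Delta+s/\mu,\qquad \beta e^{s/\alpha},\qquad \Delta+bs^{1/\nu},
$$
respectively, with $\Delta\ge0$. Each is geometrically convex.

For the lognormal distribution, $\ln Q$ is an increasing affine function of $H^{-1}$, where $H$ is the cumulative hazard of the standard normal distribution. It suffices to show that $\ln H$ is concave, since its inverse $x\mapsto H^{-1}(e^x)$ is then convex. The function $1/H'(z)=\int_0^\infty e^{-zs-s^2/2}\,ds$ is log-convex. Hence $H'$ is log-concave, and so is its integral $H(z)=\int_{-\infty}^zH'(s)\,ds$ [12]. ∎

## III. Problem Statement and Formulas

### A. Problem Statement

| Symbol | Meaning |
|---|---|
| $N$, $m$, $c$ | number of workers, replication factor, number of groups |
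| $\lambda$, $\tau$ | arrival rate, expected cloud time |
| $t(m)$ | expected job-computing time |
| $A(m)$ | probability that a job is served at the edge |
| $T(m)$, $G(m)$ | average system time, average time saved |

We minimize $T$ over a finite set of admissible factors
$$
\mathcal M=\{m_1<\dots<m_n\}\subset[1,N].
$$
The basic choice is the set of divisors of $N$. When computing resources are divisible, as in the CPU-cycle interpretation of [1], one may take $\{N/c:c=1,\dots,N\}$. We allow any finite set, with $c=N/m$ real. Section V-C turns to integer factors with $c=\lfloor N/m\rfloor$.

Write $t_i,A_i,G_i$ for the values at $m_i$. We assume $\tau>t_n$, since otherwise no admissible factor makes the edge faster than the cloud.

### B. Formulas of Performance Metrics

For $\text{S-Exp}(\Delta,\mu)$ and $\text{Pareto}(\beta,\alpha)$ service times, (2) gives
$$
t(m)=\Delta+\frac1{m\mu}\qquad\text{and}\qquad t(m)=\frac{\beta m\alpha}{m\alpha-1}.
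$$
The groups form an M/G/c/c system. By Erlang's formula, which holds for general service times [13],
$$
P_b(m)=B\Big(\frac Nm,\lambda t(m)\Big),\qquad
B(c,a)=\frac{a^c/c!}{S_c(a)},\qquad S_c(a)=\sum_{j=0}^c\frac{a^j}{j!}. \tag{3}
$$
A loss system has a steady state at every load. We therefore use (3) also when $a>c$, where the algorithm of [1] substitutes a modified objective.

For real $c>0$ we use the standard continuation [8], [14]:
$$
\frac1{B(c,a)}=J(c,1/a),\qquad J(c,\varepsilon)=\int_0^\infty e^{-s}(1+\varepsilon s)^c\,ds. \tag{4}
$$
Thus $0<B<1$, and $B$ decreases in $c$ and increases in $a$. Differentiation under the integral shows that $J$ is smooth on $\mathbb R\times[0,\infty)$. Integration by parts gives $J(c,\varepsilon)=1+c\varepsilon J(c-1,\varepsilon)$, so
$$
1-B(c,a)=\frac ca\cdot\frac{J(c-1,1/a)}{J(c,1/a)}<\frac ca. \tag{5}
$$
Finally, differentiating $1/B=e^aa^{-c}\int_a^\infty e^{-z}z^c\,dz$ gives the classical equation
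$$
a\,\frac{\partial B}{\partial a}=B\,(c-a+aB). \tag{6}
$$

## IV. Job-Blocking Probability

### A. Joint Concavity for the Erlang Formula

The constraint $mc=N$ is linear in logarithmic coordinates, so we study the Erlang formula in those coordinates. The proof below examines a null vector at the last point where a Hessian degenerates. This device is familiar from maximum principles for tensors [15].

**Theorem 1.** *The function $f(v,u)=-\ln\big(1-B(e^v,e^u)\big)$ has a positive definite Hessian at every point of $\mathbb R^2$. In particular, $\ln(1-B(c,a))$ is strictly concave in $(\ln c,\ln a)$.*

*Proof.* Put $c=e^v$, $a=e^u$, and $\varepsilon=1/a$. Within this proof, $B=B(c,a)$ and $A=1-B=e^{-f}$.

*Step 1: large loads.* By (5),
$$
f=u-v+\ln J(c,\varepsilon)-\ln J(c-1,\varepsilon).
$$
We have $J(c,\varepsilon)=1+c\varepsilon+c(c-1)\varepsilon^2+O(\varepsilon^3)$. Taylor's formula with integral remainder then gives
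$$
f=u-v+\varepsilon+\big(c-\tfrac32\big)\varepsilon^2+\varepsilon^3 w(c,\varepsilon),
$$
where $w$ is smooth up to $\varepsilon=0$. Since $\partial_v=c\,\partial_c$ and $\partial_u=-\varepsilon\,\partial_\varepsilon$, for fixed $c$ we obtain
$$
f_{vv}=c\varepsilon^2+O(\varepsilon^3),\qquad f_{uv}=O(\varepsilon^2),\qquad f_{uu}=\varepsilon+O(\varepsilon^2).
$$
The determinant is $c\varepsilon^3+O(\varepsilon^4)$. Hence, for each $v$, the Hessian is positive definite for all sufficiently large $u$.

*Step 2: a degenerate point.* Suppose that, for some $v$, the Hessian fails to be positive definite at some $u$. The set of such $u$ is closed and bounded above, so it has a largest element $u_0$. By continuity, the Hessian at $(v,u_0)$ is positive semidefinite, and it has a null vector $(p,q)\ne(0,0)$. Let $D=p\,\partial_v+q\,\partial_u$. At $(v,u_0)$,
$$
Df_u=0,\qquad D^2f=0,\qquad D^2f_u\ge0. \tag{7}
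$$
The last inequality holds because $D^2f(v,u)>0$ for $u>u_0$.

*Step 3: the contradiction.* Equation (6) is equivalent to
$$
f_u=e^{v+f}+e^{u-f}-e^v-e^u. \tag{8}
$$
Let $Y=e^{v+f}=c/A$. Then $e^v=AY$ and $e^{u-f}=Aa$, and (5) gives $Y>a$. At $(v,u_0)$, set
$$
g=Df,\qquad x=p+g,\qquad y=q-g.
$$
Apply $D$ to (8) once and then twice. Using $D^2f=0$, we find
$$
Df_u=Y(x-Ap)-a(q-Ay), \tag{9}
$$
$$
D^2f_u=Y(x^2-Ap^2)-a(q^2-Ay^2). \tag{10}
$$
By (7) and (9), $Y(x-Ap)$ and $a(q-Ay)$ have a common value $\sigma$. Since $x-p=q-y=g$ and $B=1-A$, expansion gives
$$
B(x^2-Ap^2)=(x-Ap)^2-Ag^2,\qquad B(q^2-Ay^2)=(q-Ay)^2-Ag^2 .
$$
Substituting into (10),
$$
B\,D^2f_u=\frac{\sigma^2}{Y}-YAg^2-\frac{\sigma^2}{a}+aAg^2
=-(Y-a)\Big(Ag^2+\frac{\sigma^2}{aY}\Big).
$$
By (7), the left side is nonnegative, so $g=\sigma=0$. Then $x=p$ and $y=q$, and $0=\sigma=YBp=aBq$. This contradicts $(p,q)\neq(0,0)$. ∎

### B. Job-Blocking Probability versus Replication Factor

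**Corollary 1.** *Under Assumption A, $\ln A(m)$ is strictly concave in $\ln m$ on $[1,N]$.*

*Proof.* We have
$$
-\ln A(e^x)=f\big(\ln N-x,\ \ln\lambda+\ln t(e^x)\big).
$$
The function $f$ is strictly convex and increases in its second argument. The first argument is affine and injective in $x$, and the second is convex. Hence the composition is strictly convex. ∎

Let $k$ be the largest index at which $A_i$ is maximal. Corollary 1 gives
$$
A_1\le\dots\le A_k>A_{k+1}>\dots>A_n. \tag{11}
$$
If $m\,t(m)$ is nondecreasing, as it is for shifted exponential service times, then $k=1$. This is the known monotonicity of [10] and [1, Theorem 1]. To see it, put $\rho=\lambda m\,t(m)/N$. The integrand in (4) is then $e^{-s}(1+s/(\rho c))^c$, which strictly increases in $c$ and decreases in $\rho$.

## V. Average System Time

### A. The Optimal Replication Factor

For $k\le i<n$, the factors $m_i$ and $m_{i+1}$ perform equally well when the cloud time is
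$$
\theta_i=\frac{A_it_i-A_{i+1}t_{i+1}}{A_i-A_{i+1}}
=t_i+\frac{A_{i+1}(t_i-t_{i+1})}{A_i-A_{i+1}}>t_i. \tag{12}
$$
Set $\theta_{k-1}=\infty$ and $\theta_n=t_n$. Neither $k$ nor these thresholds depend on $\tau$. Our main theorem shows that comparisons between neighbors determine the global optimum.

**Theorem 2.** *Consider the edge system with Poisson$(\lambda)$ arrivals, $c=N/m$ groups, and a service time satisfying Assumption A. Let $\mathcal M\subset[1,N]$ be finite, and let $\tau>t_n$.*

1. *On the interval where $t(m)<\tau$, the function $\ln(\tau-T(m))$ is strictly concave in $\ln m$.*
2. *The thresholds are strictly ordered: $\theta_{k-1}>\theta_k>\dots>\theta_n$.*
3. *The factor $m_i$ minimizes the average system time over $\mathcal M$ if and only if*
$$
i\ge k\qquad\text{and}\qquad\theta_i\le\tau\le\theta_{i-1}.
$$
4. *Let $m^*$ be the smallest optimal factor. For $i<n$, we have $m^*\le m_i$ if and only if*
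$$
t_i<\tau\qquad\text{and}\qquad T(m_i)\le T(m_{i+1}). \tag{13}
$$

*Proof.* 1) The function $t(e^x)$ is log-convex, hence convex. Thus $\tau-t(e^x)$ is concave, and so is its logarithm where it is positive. The claim follows from (1) and Corollary 1.

2) If $k=n$, there is nothing to prove. Otherwise (12) gives $\theta_{n-1}>t_{n-1}>\theta_n$. For $k\le i<n$ and every cloud time,
$$
G_i-G_{i+1}=(A_i-A_{i+1})(\tau-\theta_i), \tag{14}
$$
and the first factor is positive by (11). Let $k\le i\le n-2$, and consider the particular cloud time $\tau=\theta_i$. It exceeds $t_i$, so $G_i$, $G_{i+1}$, and $G_{i+2}$ are positive. Since $G_i=G_{i+1}$, part 1 forces $G_{i+1}>G_{i+2}$. By (14) at index $i+1$, this says $\theta_i>\theta_{i+1}$.

3) Let $i<k$. If $t_i\ge\tau$, then $G_i\le0<G_n$. If $t_i<\tau$, then $A_i\le A_{i+1}$ and $t_i>t_{i+1}$ give $G_i<G_{i+1}$. In both cases $m_i$ is not optimal.

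For $k\le i<n$, the difference $G_i-G_{i+1}$ has the sign of $\tau-\theta_i$, which strictly increases in $i$ by part 2. Hence $G_i$ is maximal among $G_k,\dots,G_n$ exactly when $\theta_i\le\tau\le\theta_{i-1}$.

4) By part 3, $m^*\le m_i$ if and only if $i\ge k$ and $\tau\ge\theta_i$. The proof of part 3 shows that (13) fails for $i<k$. For $i\ge k$, (12) and (14) show that (13) is equivalent to $\tau\ge\theta_i$. ∎

As the cloud time grows from $t_n$, the optimum therefore moves through $m_n,m_{n-1},\dots,m_k$ without skipping any factor. It is unique except at the thresholds, where exactly two neighbors tie.

The convexity in Assumption A is necessary for part 1 to hold for all $\lambda$ and $\tau$. Indeed, (5) gives
$$
\lim_{\lambda\to\infty}\lambda G(m)=N\,\frac{\tau-t(m)}{m\,t(m)}. \tag{15}
$$
Dividing by $\tau$ and letting $\tau\to\infty$ shows that $-\ln m-\ln t(m)$ must be concave in $\ln m$.

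Without the assumption, the neighbor test (13) can also fail. Take $N=4$ and a service time equal to $1$ with probability $2/5$ and to $101$ otherwise. For $m=1,2,4$, the values of $m\,t(m)$ are $61$, $74$, and $55.84$. By (15), for large $\tau$ and $\lambda$, the factor $1$ beats its neighbor $2$, yet the optimum is $4$.

### B. Shifted Exponential Service Time

We now specialize to the two cases considered in [1, Theorem 2].

**Corollary 2.** *Consider $\text{S-Exp}(\Delta,\mu)$ service times. Let $N$ be even, let $\mathcal M$ be its set of divisors, and let $\tau>\Delta+1/(N\mu)$. Then $m=1$ is optimal if and only if*
$$
\tau\ge\Delta+\frac1\mu\cdot\frac{A(1)-A(2)/2}{A(1)-A(2)}. \tag{16}
$$
*With $a_j=\lambda(\Delta+j/(N\mu))$, the factor $m=N$ is optimal if and only if*
$$
\tau\le\Delta+\frac1{N\mu}\left(2+\frac{2+2a_2+a_2^2}{2a_1+2a_1a_2-a_2^2}\right). \tag{17}
$$

*Proof.* Here $k=1$, $m_2=2$, and $m_{n-1}=N/2$. The right sides are $\theta_1$ and $\theta_{n-1}$. For the latter, substitute $A(N)=1/(1+a_1)$ and $A(N/2)=(1+a_2)/(1+a_2+a_2^2/2)$ into (12). ∎

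In our notation, the first condition of [1, Theorem 2] is (16) with $A(2)/2$ replaced by $A(N)/N$. That threshold is strictly larger for $N>2$. The second condition of [1] requires both $\tau<\Delta+1/\mu$ and $a_1\le1/(N-2)$, whereas (17) applies at every arrival rate.

### C. Average System Time Optimization

By part 4 of Theorem 2, bisection finds $m^*$ with at most $\lceil\log_2n\rceil$ tests of (13).

The algorithm of [1] also allows integers $m$ that do not divide $N$, leaving the remaining workers idle. The time saved is then
$$
\widehat G(m)=\big(1-B(\lfloor N/m\rfloor,\lambda t(m))\big)\,(\tau-t(m)).
$$
Theorem 2 does not describe $\widehat G$, but it bounds it and so confines the search. For this version of the problem, run the following algorithm with $\mathcal M=\{1,\dots,N\}$.

**Algorithm 1: Replication by Bisection**

1. Find by bisection the least $i<n$ that satisfies (13). Take $i=n$ if there is none, and set $m^*=m_i$.
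2. If the objective is $G$, return $m^*$.
3. Set $V=\widehat G(m^*)$.
4. For $m=m^*+1,\dots,N$, leave the loop if $G(m)\le V$. Otherwise set $V=\max\{V,\widehat G(m)\}$.
5. Do the same for $m=m^*-1,\dots,1$, and return a factor that attained $V$.

**Lemma 2.** *Let Assumption A hold, with $\mathcal M=\{1,\dots,N\}$ and $\tau>t(N)$. Algorithm 1 returns a maximizer of $\widehat G$. This maximizer lies in $[d_-,d_+]$, where $d_-\le m^*\le d_+$ are the divisors of $N$ closest to $m^*$ on each side.*

*Proof.* Since $B$ decreases in $c$, we have $\widehat G\le\max\{G,0\}$. By part 1 of Theorem 2, this upper bound does not increase as $m$ moves away from $m^*$. Also $V>0$ throughout. Thus, once $G(m)\le V$, no factor from $m$ onward in that direction improves on $V$. At a divisor $d$ we have $\widehat G(d)=G(d)$, so a loop that evaluates $\widehat G(d)$ ends at its next step. ∎

## VI. Average System Time Analysis for Different Parameters

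Theorem 2 settles the dependence on the cloud time. We next vary the other two parameters.

### A. Job Arrival Rate

One might expect heavier traffic always to favor less replication. This is false, but the trend can reverse only once. We first compare two fixed configurations, using Descartes' rule of signs. The comparison does not need Assumption A.

**Lemma 3.** *Let $1\le c<d$ be integers, and let $0<s<t$ and $0<\kappa<1$. Then*
$$
\{\lambda>0:\ 1-B(c,\lambda s)\le\kappa\,(1-B(d,\lambda t))\}
$$
*is an interval, possibly empty, a single point, or unbounded.*

*Proof.* Since $1-B(c,a)=S_{c-1}(a)/S_c(a)$, the set is $\{\lambda>0:P(\lambda)\le0\}$, where
$$
P(\lambda)=S_{c-1}(\lambda s)S_d(\lambda t)-\kappa\,S_c(\lambda s)S_{d-1}(\lambda t).
$$
As $P(0)=1-\kappa>0$, it suffices to show that $P$ has at most two positive zeros, counted with multiplicity.

Let $R=(s+t)P-P'$. The function $e^{-(s+t)\lambda}P$ tends to zero at infinity and has derivative $-e^{-(s+t)\lambda}R$. By Rolle's theorem, $R$ has at least as many positive zeros as $P$, with multiplicity. By Descartes' rule, it is enough to show that the coefficients of $R$ change sign at most twice.

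Put $e_j(a)=a^j/j!$. From $S_j-S_j'=e_j$ we obtain
$$
\begin{aligned}
R={}&s\,e_{c-1}(\lambda s)S_d(\lambda t)+t\,S_{c-1}(\lambda s)e_d(\lambda t)\\
&-\kappa s\,e_c(\lambda s)S_{d-1}(\lambda t)-\kappa t\,S_c(\lambda s)e_{d-1}(\lambda t).
\end{aligned}
$$
Define $r=s/t$, $z=c-\kappa rd$, and
$$
w_j=\prod_{l=0}^{j-1}\frac{c-l}{r(d-l)}\quad(0\le j\le c),\qquad w_j=0\quad(j>c).
$$
Collecting the four terms in order gives
$$
R=\sum_{j=0}^d\frac{s^c\,t^{d-j}}{c!\,(d-j)!}\;b_j\,\lambda^{c+d-1-j},
$$
where
$$
b_j=c+\frac{(c-j)w_j}{r}-\kappa r(d-j)-\kappa d\,w_j
=z+\kappa rj-\frac{(j-z)w_j}{r}.
$$
Because $c<d$, the ratio $w_{j+1}/w_j=(c-j)/(r(d-j))$ decreases for $0\le j\le c$.

*Case $z>0$.* We have $b_j>0$ if $j\le z$ or $j>c$. For $z<j\le c$, the inequality $b_j\le0$ is equivalent to
$$
\ln w_j+\ln\frac{j-z}{z+\kappa rj}\ge\ln r.
$$
The first term is a concave sequence. The second is concave in $j$, since its second derivative is $-(j-z)^{-2}+(j+z/(\kappa r))^{-2}<0$. Hence the indices with $b_j\le0$ are consecutive, and there are at most two sign changes.

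*Case $z\le0$.* Now $c/(rd)\le\kappa<1$, so $w_j$ is nonincreasing. We have $b_0=z(1+1/r)\le0$. For $j\ge1$, the sequence
$$
\frac{b_j}{j-z}=\kappa r+\frac{z(1+\kappa r)}{j-z}-\frac{w_j}{r}
$$
is nondecreasing. Hence there is at most one sign change. ∎

**Theorem 3.** *Let Assumption A hold, let $N/m$ be an integer for every $m\in\mathcal M$, and fix $\tau>t_n$. Let $m^*(\lambda)$ be the smallest optimal factor. For $\lambda_1<\lambda_2<\lambda_3$,*
$$
m^*(\lambda_2)\le\max\{m^*(\lambda_1),m^*(\lambda_3)\}.
$$
*Thus $m^*$ is first nonincreasing and then nondecreasing in $\lambda$. It equals $m_n$ for all sufficiently small $\lambda$. For all sufficiently large $\lambda$, it maximizes $W(m)=(\tau-t(m))/(m\,t(m))$ over $\mathcal M$.*

*Proof.* The inequality holds if every set $\{\lambda:m^*(\lambda)\le m_i\}$ is an interval. This is clear for $i=n$. For $i<n$, use part 4 of Theorem 2. The set is empty if $t_i\ge\tau$. Otherwise it is given by
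$$
A_{i+1}\le\kappa A_i,\qquad \kappa=\frac{\tau-t_i}{\tau-t_{i+1}}\in(0,1).
$$
This is an interval by Lemma 3, with $c=N/m_{i+1}$, $d=N/m_i$, $s=t_{i+1}$, and $t=t_i$.

As $\lambda\to0$, we have $G_i\to\tau-t_i$, which is largest only at $i=n$. The last claim follows from (15), since $\mathcal M$ is finite. ∎

The heavy-load optimum has a simple form. In terms of $t=t(m)$,
$$
W=\mu\Big(\tau+\Delta-t-\frac{\Delta\tau}{t}\Big)\quad\text{(shifted exponential)},\qquad
W=\alpha\Big(1-\frac\beta t\Big)\Big(\frac\tau t-1\Big)\quad\text{(Pareto)}.
$$
These functions have a single peak, at the geometric mean $t=\sqrt{\Delta\tau}$ and the harmonic mean $t=2\beta\tau/(\beta+\tau)$, respectively. For large $\lambda$, the optimal job-computing time is the nearest admissible value on one side or the other of that mean.

The reversal can occur at utilization below one. Take $\Delta=0$ in Corollary 2, so that $K=\lambda/(N\mu)$ is the offered load per group. Condition (17) becomes
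$$
N\mu\tau\le4+2K+1/K.
$$
When $N\mu\tau=41/6$, full replication is optimal exactly for $K\le2/3$ and for $K\ge3/4$.

### B. Number of Workers in the Edge System

Theorem 3 of [1] shows that the average system time tends to $\Delta$ when both $m$ and $c$ grow without bound. We determine how the growth should be shared between them.

**Theorem 4.** *Suppose that $t$ is strictly decreasing and $t(m)=t_\infty+(b+o(1))/m$ as $m\to\infty$, with $t_\infty,b>0$. Fix $\lambda$ and $\tau>t_\infty$, and optimize over integers $1\le m\le N$ with $c=\lfloor N/m\rfloor$ groups. As $N\to\infty$, every optimal choice satisfies*
$$
c\sim\frac Nm\sim\frac{\ln N}{\ln\ln N},\qquad T-t_\infty\sim\frac{b\ln N}{N\ln\ln N}.
$$

*Proof.* Let $\ell=\ln N/\ln\ln N$, and write
$$
T-t_\infty=(1-P_b)(t(m)-t_\infty)+P_b(\tau-t_\infty). \tag{18}
$$
The load $a$ stays in $[\lambda t_\infty,\lambda t(1)]$. Since $1\le S_c(a)\le e^a$, Stirling's formula gives $\ln B(c,a)\sim-c\ln c$ as $c\to\infty$, uniformly in $a$.

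Fix $\delta\in(0,1)$. The choice $m=\lfloor N/\lceil(1+\delta)\ell\rceil\rfloor$ has $c\ge(1+\delta)\ell$, and so $P_b\le N^{-1-\delta+o(1)}$. As $\delta$ is arbitrary, the minimum of (18) is at most $(1+o(1))b\ell/N$.

Every choice with $c\le(1-\delta)\ell$ has $P_b\ge N^{-1+\delta+o(1)}$, so it is not optimal for large $N$. An optimal choice therefore has $c\ge(1-o(1))\ell$ and $P_b\to0$. Since (18) tends to zero, it also has $m\to\infty$. For this choice,
$$
(1+o(1))\frac{b\ell}N\ge T-t_\infty\ge(1-o(1))\frac bm\ge(1-o(1))\frac{bc}N\ge(1-o(1))\frac{b\ell}N,
$$
which proves all the claims. ∎

The theorem covers shifted exponential service times with $\Delta>0$, where $(t_\infty,b)=(\Delta,1/\mu)$, and Pareto service times, where $(t_\infty,b)=(\beta,\beta/\alpha)$. In both cases, almost all added workers should enlarge the existing groups.

## VII. Numerical Results

We take a setting from the experiments of [1]: $N=24$, $\lambda=1.5$, and $\text{S-Exp}(3,0.2)$ service times. Table I evaluates (3) and (12) over the divisors of $24$.

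**Table I: Optimal replication factor by cloud time (values rounded)**

| $m$ | $t(m)$ | $P_b(m)$ | Cloud times at which $m$ is optimal |
|---|---|---|---|
| 1 | 8.000 | 0.0008 | 48.62 and above |
| 2 | 5.500 | 0.0587 | 11.20 to 48.62 |
| 3 | 4.667 | 0.1788 | 7.31 to 11.20 |
| 4 | 4.250 | 0.2907 | 5.65 to 7.31 |
| 6 | 3.833 | 0.4531 | 4.71 to 5.65 |
| 8 | 3.625 | 0.5580 | 4.16 to 4.71 |
| 12 | 3.417 | 0.6819 | 3.66 to 4.16 |
| 24 | 3.208 | 0.8280 | 3.21 to 3.66 |

Here [1, Theorem 2] certifies $m=1$ only for $\tau$ above approximately $88.6$. Its condition for $m=N$ does not apply, because it needs $\lambda<0.015$. The experiments of [1] found $m=1$ to be optimal already at $\tau=50$, which the exact threshold $48.62$ explains.

## VIII. Conclusion and Future Directions

We proved that the logarithm of the Erlang acceptance probability is jointly concave in the logarithms of the number of servers and the load. Under Assumption A, and with all workers in equal groups, this determines the optimal replication factor through explicit cloud-time thresholds. Combined with a sign-counting argument, it also shows that the optimum changes direction at most once as the arrival rate grows. Two questions remain.

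*1) Systems with waiting room:* Theorem 1 relies on the differential equation (6), which is specific to loss systems. We do not know whether the thresholds remain ordered for the M/G/c/k model proposed in [1].

*2) Unequal groups:* When $m$ does not divide $N$, the idle workers could join existing groups. Our results do not cover groups of different sizes, or replication factors that depend on the current occupancy.
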